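# THE COMPLEXITY OF GLOBALLY OPTIMAL KERNEL DENSITY DECISION TREES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A kernel density decision tree (KDDT) is fitted to a kernel density estimate of its training data. Existing methods optimize one split at a time. We ask how hard it is to optimize the whole tree, and show that the answer depends on the tails of the kernel. Fix a bandwidth and an additive tolerance, and consider an arbitrary dataset in the unit cube and a leaf budget, of total size $N$. With a box kernel the problem is NP-hard, as it is with no kernel. With a Laplace kernel it can be solved in quasi-polynomial time. Our main result is that with a Gaussian kernel its complexity is
$$\exp\exp\big((\log N)^{1/2+o(1)}\big).$$
The upper bound is unconditional and respects the leaf budget exactly. The lower bound assumes the randomized Exponential Time Hypothesis. Under that hypothesis, Gaussian smoothing at any fixed bandwidth turns approximate optimization of decision trees into a problem that is neither NP-hard nor solvable in quasi-polynomial time. The algorithm also yields a subexponential, proper, distribution-free learner for trees in the smoothed agnostic model, and a single KDDT that competes with every forest.

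## 1 INTRODUCTION

Decision trees are usually grown greedily, because finding the best tree of a given size is intractable (Hyafil & Rivest, 1976). Fuzzy trees appear to make matters worse. Each training point reaches many leaves, and even one threshold presents a non-convex problem.

The paper *Kernel Density Decision Trees* (Anonymous), which we call the KDDT paper, gives fuzziness a precise meaning. Each point is replaced by a kernel, and an ordinary tree is fitted to the resulting distribution. That paper finds the optimal single split when the kernel is piecewise constant. It leaves open which other kernels allow efficient fitting, and what the shape of the kernel changes.

We study these questions for the entire tree. Smoothing helps global optimization because a path that asks many substantial questions about noisy features is rarely followed. The difficulty is that a path can also ask a huge number of questions far out in the tails of the noise. Each diverts very little probability, but together they can decide the prediction. Moreover, all splits on a feature see the same noise, so a tail cannot be used twice. A dynamic program would seem to need a record of every tail already used.

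For Gaussian noise this record can be avoided. A slight move of a distant threshold multiplies its tail probability by a large factor, while hardly changing how that probability depends on the data point. An algorithm can therefore overuse tails by a polylogarithmic factor and repair the tree afterwards.

The contributions are:

- An approximation scheme for optimal Gaussian KDDTs on arbitrary data, with running time $\exp\exp((\log N)^{1/2+o(1)})$ (Theorem 1).
- A lower bound with the same exponent $1/2$ (Theorem 2).
- Consequences for agnostic learning and for replacing a forest by one tree (Corollaries 1 and 2).
- A comparison showing that Laplace kernels are strictly easier and box kernels strictly harder (Proposition 1).

## 2 RELATED WORK

Trees with Gaussian input noise also appear as probabilistic regression trees (Alkhoury et al., 2020), and fitting to a density estimate is a form of vicinal risk minimization (Chapelle et al., 2000). These works do not provide globally optimal trees. For uniformly distributed Boolean features, a nearly optimal tree with $s$ leaves on $p$ features can be learned in time $p^{O(\log s)}$ (Mehta & Raghavan, 2002). With membership queries, time $\mathrm{poly}(p)\,s^{O(\log\log s)}$ suffices (Blanc et al., 2021). Both methods truncate at logarithmic depth, which is not valid for arbitrary data with Gaussian noise.

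Chandrasekaran et al. (2024) introduced smoothed agnostic learning, whose benchmark is the population version of the Gaussian KDDT objective. See also Koehler & Wu (2025) and Diakonikolas & Kane (2026). Their polynomial regression algorithm takes time $p^{\mathrm{poly}(k)}$ for concepts that depend on $k$ directions and have moderate surface area. A tree may depend on $s-1$ directions, so this bound is exponential in a power of $s$, and the output is not a tree. Our algorithm is subexponential and outputs a tree with at most $s$ leaves.

Several of our tools are borrowed. We sparsify sums by sampling (Althöfer, 1994; Lipton et al., 2003) and merge summaries with a binary counter (Bentley & Saxe, 1980). We impose packing constraints on a dynamic program with the state-tree rounding method of Guo et al. (2022), which builds on Garg et al. (2000). The lower bound starts from the classical encoding of vertex cover as fitting a conjunction or disjunction (Angluin & Laird, 1988). The new steps are the relaxation and repair of Gaussian tails, and the construction that prevents a tree from locating two hidden blocks of features.

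## 3 METHODS

A tree has splits of the form $z_j\le t$ and leaf values in a finite set $\mathcal V$. There is no restriction on its depth or thresholds. An instance consists of points $x_1,\dots,x_n\in[0,1]^p$, losses $\ell_i:\mathcal V\to[0,1]$, and a leaf budget $s$. For a bandwidth $h>0$ and $Z\sim\mathcal N(0,I_p)$, let
$$R(T)=\frac1n\sum_{i=1}^n\mathbb E\,\ell_i\big(T(x_i+hZ)\big),\qquad \mathrm{opt}_s=\inf\{R(T):T\text{ has at most }s\text{ leaves}\}.$$
This covers misclassification. Taking $\mathcal V$ to be a fine net, it also covers bounded squared error and, for a fixed number of classes, Gini impurity.

Let $N=n+p+s+|\mathcal V|$ and $\Lambda=\ln N$. The bandwidth is fixed, implicit constants may depend on it, and $o(1)$ refers to $N\to\infty$ uniformly over instances. The algorithms use $N$ only as an upper bound, so we may assume it is large. Gaussian integrals are needed only to relative accuracy $N^{-O(1)}$, and we suppress this rounding.

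### 3.1 FITTING

**Theorem 1.** *Fix $h,\varepsilon>0$. There is a randomized algorithm that, on every instance, returns with probability at least $0.9$ a tree $T$ with at most $s$ leaves and $R(T)\le \mathrm{opt}_s+\varepsilon$. Its running time is*
$$\exp\exp\Big(O\big(\sqrt{\log N}\,(\log\log N)^2\big)\Big).$$

Divide all coordinates by $h$. A data point becomes $u\in[0,L]^p$ with $L=1/h$, and the tree sees $z=u+Z$. Write $\varphi$ for the standard normal density and $Q$ for its upper tail. Set
$$\sigma=\Lambda^{1/4}\ln\Lambda,\qquad \beta=\frac{10\ln\Lambda}{\sigma},\qquad \omega=\lceil4\sqrt\Lambda+L\rceil .$$
The algorithm tries each cutoff $\theta$ in $\Theta=\{\sigma+l\beta:0\le l<\lfloor\sigma/\beta\rfloor\}$.

### 3.2 OPTIMAL TREES WITH GAUSSIAN KERNELS

#### 3.2.1 RELAXED TREES

A *relaxed tree* with cutoff $\theta$ has two kinds of internal node.

- A *core node* $(j,t)$, with $|t|\le\theta$, tests $z_j\le t$ as usual. The core nodes on a path confine $z_j$ to its *core interval*.
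- A *tail node* $(j,\varsigma,t,\lambda)$ has a side $\varsigma=\pm1$, a threshold $t\in[\theta+\beta,\omega]$, and a weight $\lambda\in(0,1]$. It tosses a fresh coin and *exits* with probability $\lambda Q(t-\varsigma u_j)$. Otherwise it *continues*. Each outcome leads to a subtree.

Thresholds and weights are multiples of $N^{-3}$, and three rules apply:

1. A core threshold lies in the interior of the current core interval.
2. A tail node on $j$ requires the core interval of $j$ to be unbounded on side $\varsigma$.
3. After an exit on $j$, that feature is never tested again.

The *load* is the maximum, over features and root-to-leaf paths, of the total weight of tail nodes on that feature along that path. Risk is defined as before, using this random routing.

Fresh coins let a relaxed tree learn more about a feature than a KDDT could. The next two lemmas, proved in Appendix B, show that this advantage is negligible at polylogarithmic load.

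**Lemma 1 (relaxation).** *For some $\theta\in\Theta$, there is a relaxed tree with at most $s$ leaves, load $O(\Lambda)$, and risk at most $\mathrm{opt}_s+o(1)$.*

**Lemma 2 (repair).** *Given a relaxed tree with at most $s$ leaves, load $O(\Lambda^3)$, and risk $\rho$, one can sample in polynomial time an ordinary tree $T$ with at most $s$ leaves and $\mathbb E R(T)\le\rho+o(1)$.*

#### 3.2.2 EFFICIENT SEARCH

The gap between these two loads leaves room for an approximate search, proved in Appendix C.

**Lemma 3 (search).** *Let $\theta\in\Theta$ and $B\ge1$. Suppose some relaxed tree has at most $s$ leaves, load at most $B$, and risk $\rho$. In time $\exp\exp(O(\sigma^2))$, with probability $1-o(1)$, one can find a relaxed tree with at most $s$ leaves, load $O(B\Lambda^2)$, and risk at most $\rho+o(1)$.*

*Proof of Theorem 1.* For each cutoff, apply Lemma 3 with the load bound from Lemma 1. Repair the result $N^2$ times independently, and return the best tree found over all cutoffs. Risks can be evaluated in polynomial time by summing over leaves.

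By Markov's inequality, a repair has risk at most its mean plus $1/N$ with probability at least $1/(N+1)$. The output therefore has risk at most $\mathrm{opt}_s+o(1)$ with probability $1-o(1)$. Finally, $\sigma^2=\sqrt\Lambda(\ln\Lambda)^2$. ∎

### 3.3 PREDICTION

The guarantee extends to new data, with or without noise at prediction time. The results in this subsection and the next are proved in Appendix E.

**Corollary 1.** *Fix $h,\varepsilon>0$, let $s\ge2$, and let $(X,Y)$ have any distribution on $[0,1]^p\times\{0,1\}$. From $O(\varepsilon^{-2}s\log(sp))$ examples, in time $\exp\exp((\log sp)^{1/2+o(1)})$, one can find with probability at least $2/3$ trees $T,T'$ with at most $s$ leaves such that both $\Pr(T(X+hZ)\ne Y)$ and $\Pr(T'(X)\ne Y)$ are at most*
$$\inf_{T^*\text{ with at most }s\text{ leaves}}\Pr\big(T^*(X+hZ)\ne Y\big)+\varepsilon .$$

With a prediction kernel, a model $F$ predicts $KF(x)=\mathbb E F(x+hZ)$. For labels $y_i\in[-1,1]$, let $\mathcal L(F)=n^{-1}\sum_i(y_i-KF(x_i))^2$. The KDDT paper reports that one smoothed tree often matches an ensemble. After global optimization this holds on every dataset, up to a constant factor in size.

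**Corollary 2.** *Fix $h,\varepsilon>0$. Within the time bound of Theorem 1, with probability at least $2/3$, one can find a tree $T$ with $O_{h,\varepsilon}(s)$ leaves such that $\mathcal L(T)\le\mathcal L(F)+\varepsilon$ for every convex combination $F$ of arbitrarily many trees, each with at most $s$ leaves and values in $[-1,1]$.*

The leaf values of this tree are optimized and need not be leaf averages.

### 3.4 CHOOSING KERNELS

**Proposition 1.** *Fix $h>0$ and change the law of the independent coordinates of $Z$.*

*(a) For standard Laplace noise and any fixed $\varepsilon>0$, a tree with at most $s$ leaves and risk at most $\mathrm{opt}_s+\varepsilon$ can be found in time $N^{O(\log N)}$.*

*(b) For uniform noise on $[-1,1]$, approximating $\mathrm{opt}_s$ within additive error $\min\{1,1/(2h)\}^2/13$ is NP-hard, even for binary misclassification. With no noise, the same holds with error $1/13$.*

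## 4 LOWER BOUND

The randomized Exponential Time Hypothesis (rETH) asserts that, for some $c>0$, 3-SAT on $k$ variables has no bounded-error algorithm running in time $O(2^{ck})$ (see Impagliazzo & Paturi, 2001). The following theorem is proved in Appendix D.

**Theorem 2.** *Assume rETH. There are absolute constants $c,\varepsilon_0>0$ such that, for every fixed $h>0$, no bounded-error algorithm running in time*
$$\exp\exp\big(c\sqrt{\ln N}/h\big)$$
*finds a Gaussian KDDT of risk at most $\mathrm{opt}_s+\varepsilon_0$ on every instance. This holds for binary features and binary misclassification, even if the output may have $s^{1.1}$ leaves.*

Consider the problem of distinguishing $\mathrm{opt}_s\le a$ from $\mathrm{opt}_s>a+\varepsilon$, with $s$ in unary and $\varepsilon$ a sufficiently small constant. Theorem 1 solves it in time $2^{N^{o(1)}}$, so under rETH it is not NP-hard under polynomial-time reductions. The reduction behind Theorem 2 shows that under rETH it has no quasi-polynomial algorithm either.

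## 5 DISCUSSION

Local and global optimization rank kernels differently. The box kernel admits a fast exact search for one split, yet leaves the whole tree NP-hard. Laplace and Gaussian kernels fall outside that exact search, yet make the whole tree easier.

The relevant quantity is the likelihood ratio between two data points on a tail event of probability about $1/s$. It is bounded for Laplace noise, can be $\exp(\Theta(\sqrt{\log s}))$ for Gaussian noise, and can be infinite for box noise. In the Gaussian case it sets both the length of our summaries and the size of the NP-hard problem that can be hidden in an instance.

These results classify complexity and do not supply a practical fitting method. They use bounded features, a fixed bandwidth, and additive error. Theorems 1 and 2 differ by a factor $(\log\log N)^2$ in the top exponent, and we do not know whether it is necessary. We also have not shown that the Laplace bound is tight.

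## REFERENCES

S. Alkhoury, E. Devijver, M. Clausel, M. Tami, E. Gaussier, and G. Oppenheim. Smooth and consistent probabilistic regression trees. *NeurIPS*, 2020.

P. Alimonti and V. Kann. Some APX-completeness results for cubic graphs. *Theoretical Computer Science*, 2000.

I. Althöfer. On sparse approximations to randomized strategies and convex combinations. *Linear Algebra and its Applications*, 1994.

D. Angluin and P. Laird. Learning from noisy examples. *Machine Learning*, 1988.

Anonymous. Kernel density decision trees. Manuscript under double-blind review.

J. Bentley and J. Saxe. Decomposable searching problems I. *Journal of Algorithms*, 1980.

G. Blanc, J. Lange, M. Qiao, and L.-Y. Tan. Properly learning decision trees in almost polynomial time. *FOCS*, 2021.

G. Chandrasekaran, A. Klivans, V. Kontonis, R. Meka, and K. Stavropoulos. Smoothed analysis for learning concepts with low intrinsic dimension. *COLT*, 2024.

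O. Chapelle, J. Weston, L. Bottou, and V. Vapnik. Vicinal risk minimization. *NeurIPS*, 2000.

I. Diakonikolas and D. Kane. Statistical query lower bounds for smoothed agnostic learning. arXiv:2602.21191, 2026.

U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 1998.

N. Garg, G. Konjevod, and R. Ravi. A polylogarithmic approximation algorithm for the group Steiner tree problem. *Journal of Algorithms*, 2000.

X. Guo, G. Kortsarz, B. Laekhanukit, S. Li, D. Vaz, and J. Xian. On approximating degree-bounded network design problems. *Algorithmica*, 2022.

L. Hyafil and R. Rivest. Constructing optimal binary decision trees is NP-complete. *Information Processing Letters*, 1976.

R. Impagliazzo and R. Paturi. On the complexity of k-SAT. *Journal of Computer and System Sciences*, 2001.

F. Koehler and B. Wu. Constructive approximation under Carleman's condition, with applications to smoothed analysis. arXiv:2512.04371, 2025.

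R. Lipton, E. Markakis, and A. Mehta. Playing large games using simple strategies. *EC*, 2003.

D. Mehta and V. Raghavan. Decision tree approximations of Boolean functions. *Theoretical Computer Science*, 2002.

## A ALGORITHM

**Algorithm 1.** Fit a nearly optimal Gaussian KDDT.

1. For each $\theta\in\Theta$:
   1. Enumerate the states and transitions of Appendix C.1.
   2. Solve the linear program of Appendix C.2 with the load bound of Lemma 1.
   3. Round it $N^2$ times. Among results that meet the load bound of Lemma 3, keep the one with the largest reward.
   4. Apply the repair of Appendix B.3 to this tree $N^2$ times.
2. Return the repaired tree of smallest risk.

## B PROOFS OF RELAXATION AND REPAIR

The Gaussian hazard rate $m=\varphi/Q$ satisfies
$$0<m'<1,\qquad t\le m(t)\le t+1\quad(t\ge0),\qquad \frac{Q(a)}{Q(b)}=\exp\int_a^b m. \tag{1}$$
For any random routing through a tree with at most $s$ leaves, the entropy bound gives
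$$\mathbb E\ln\frac1{\Pr(\text{leaf reached})}\le\ln s. \tag{2}$$
Every exit considered below has conditional probability at most $e^{-\sigma^2/3}$. By (2),
$$\mathbb E[\text{number of exits}]\le3\Lambda/\sigma^2. \tag{3}$$

All estimates hold uniformly in the data point $u$. Since losses lie in $[0,1]$, a total variation bound on the leaf distribution also bounds the change in risk. A split is *redundant* if one child has a cell with empty interior. Such splits can be deleted.

### B.1 SEPARATING THE CORE FROM THE TAILS

**Lemma 4.** *Let an ordinary tree have at most $s$ leaves, no redundant splits, and no threshold with $\theta<|t|<\theta+\beta/2$. Route a point using $z$ at thresholds $|t|\le\theta$ and an independent copy $z'$ at all others. This changes the leaf distribution by at most $2\Lambda^{-3}$ in total variation.*

*Proof.* Put $\eta=\Lambda^{-4}$. For $|v|\le L$, (1) gives
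$$\frac{Q(\theta+\beta/2-v)}{Q(\theta-v)}\le e^{-(\sigma-L)\beta/2}\le\eta. \tag{4}$$
Fix a leaf and a feature $j$, and let $P_j$ be the law of $z_j$. Let $C_j$ be the interval cut out by the thresholds with $|t|\le\theta$, and $D_j$ the interval cut out by the others. The original and new leaf probabilities are
$$\pi=\prod_jP_j(C_j\cap D_j),\qquad \pi'=\prod_jP_j(C_j)P_j(D_j).$$

If $D_j$ lies in a tail, then $D_j\subseteq C_j$, because the two intersect and the finite endpoints of $C_j$ lie in $[-\theta,\theta]$. The $j$th factor of $\pi/\pi'$ is then at least $1$.

Otherwise $D_j$ contains $(-\theta-\beta/2,\theta+\beta/2)$. Write $c=P_j(C_j)$ and $d=P_j(C_j\setminus D_j)$. On any side where $C_j$ extends beyond $D_j$, it contains the whole tail beyond $\pm\theta$. So (4) gives $d\le\eta c$. Since $P_j(D_j)\le1-d$, the $j$th factor is at least
$$\frac{c-d}{c(1-d)}=1-\frac{d(1-c)}{c(1-d)}\ge1-2\eta\ln\frac1c .$$
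Hence $\pi\ge\pi'(1-2\eta\ln(1/\pi'))$. Sum $(\pi'-\pi)_+$ over the leaves and use (2). ∎

### B.2 PROOF OF LEMMA 1

Start with a tree of risk at most $\mathrm{opt}_s+1/N$. Replace every node with $|t|>\omega$ by its child on the side of the origin. This matters only if some $|z_j|>\omega$, which has probability at most $2pe^{-8\Lambda}$.

**Clearing a buffer.** Call a feature *extreme* if its interval at the leaf reached lies in $\{|z_j|\ge\sigma\}$. Each extreme feature contributes a factor at most $e^{-\sigma^2/3}$ to the leaf probability. By (2), their expected number is at most $3\Lambda/\sigma^2$.

For $\theta\in\Theta$, move every threshold with $\theta<|t|<\theta+\beta$ outward to $\pm(\theta+\beta)$. If the path changes, the feature at the first changed decision is extreme in the original tree and has $|z_j|$ between $\theta$ and $\theta+\beta$. These buffers are disjoint. Averaging over cutoffs and data points, some $\theta$ changes the risk by at most
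$$\frac{3\Lambda}{\sigma^2|\Theta|}=O\big((\ln\Lambda)^{-3}\big).$$
Fix this cutoff, delete redundant splits, and pass to the routing of Lemma 4.

**Replacing tail tests by coins.** Consider an upper-tail node on a feature $j$ for which no exit has occurred. Lower tails are treated by reflection. The current interval $D$ of $z'_j$ contains $[-\theta,\theta]$. The node exits when $z'_j\in(t,b]$, where $b\le\infty$ is the upper endpoint of $D$. Regard an exit as revealing the value $v=z'_j$, which determines all later decisions on $j$. Given the past, exits have sub-probability density $\varphi(v-u_j)/P_j(D)$ on $(t,b]$.

Replace the node by a tail node of weight $\lambda=1-Q(b)/Q(t)$. On exit, draw a dummy value $v$ from $\mathcal N(0,1)$ conditioned on $(t,b]$, and use it for all later decisions on $j$. The new exit probability is $q=\lambda Q(t-u_j)$, and the new sub-probability density is $\varphi(v)Q(t-u_j)/Q(t)$. The ratio of old to new densities is
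$$r(v)=e^{u_j(v-t)}\,\frac{m(t-u_j)}{m(t)P_j(D)}=e^{u_j(v-t)}\big(1+O(1/\sigma)\big).$$

Under the dummy law, $v-t$ is stochastically dominated by an exponential variable of rate $t\ge\sigma$. Thus $\mathbb E(r-1)^2=O(\sigma^{-2})$. In particular, the old and new exit probabilities differ by $O(q/\sigma)$. Including the outcome "continue", the $\chi^2$ divergence of the old outcome from the new one is $O(q/\sigma^2)$.

Make this replacement at every such node. Core decisions have the same conditional law in both processes. Relative entropy is at most $\chi^2$ divergence, so the chain rule and (3) bound the relative entropy between the two transcripts by $O(\Lambda/\sigma^4)=o(1)$. By Pinsker's inequality, the risk changes by $o(1)$.

The dummy laws do not depend on the data point. We may therefore draw all dummy values in advance and fix a choice whose risk is at most the average. Deleting the decisions they determine gives rule 3. Rules 1 and 2 follow from the absence of redundant splits.

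**Load and rounding.** For finite $b$ we have $\lambda\le\ln(Q(t)/Q(b))$. These bounds telescope along a path, for each feature and side. The load is at most $2+2\ln(1/Q(\omega))=O(\Lambda)$.

Finally, round core thresholds toward zero, tail thresholds upward, and weights downward, all to multiples of $N^{-3}$. Under the natural coupling, each decision changes with probability $O(N^{-3})$, so the risk changes by $O(N^{-2})$. Delete tail nodes of weight zero and redundant core nodes. No step has added a leaf. ∎

### B.3 PROOF OF LEMMA 2

Let $A=\Lambda^5$. For each tail threshold $t$, define $t'$ by $Q(t')=AQ(t)$. Since $e^{\sigma\beta/2}=A$, (1) gives $0\le t-t'\le\beta/2$. In particular, $t'\ge\theta+\beta/2$. The repair is as follows.

1. Mark each tail node independently with probability $\lambda/A$.
2. Retain a marked node only if it has no marked ancestor on the same feature. Replace every other tail node by its continuing child.
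3. At a retained node, use the ordinary split that exits when $\varsigma z_j>t'$.

This never adds a leaf. We compare the risks in three steps.

First, change each exit probability from $q=\lambda Q(t-\varsigma u_j)$ to $q'=(\lambda/A)Q(t'-\varsigma u_j)$. These agree at $u_j=0$, and by (1),
$$\Big|\ln\frac{q'}q\Big|=\Big|\int_0^{\varsigma u_j}\big(m(t'-v)-m(t-v)\big)\,dv\Big|\le L\beta/2.$$
The relative entropy at the node is $O(q\beta^2)$. By (3), the total is $O(\beta^2\Lambda/\sigma^2)=O((\ln\Lambda)^{-2})$, so the risk changes by $o(1)$. The new routing can be realized by marking as in step 1, letting each marked node exit on a fresh coin of probability $Q(t'-\varsigma u_j)$, and letting unmarked nodes continue.

Second, apply step 2. This changes the routing only if the path exits at a node with a marked ancestor on the same feature. By rule 3, reaching that node requires continuing at all such ancestors. Conditional on reaching and exiting at the node, an ancestor of weight $\lambda$ is therefore marked with probability at most $\lambda/A$. The total error is at most
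$$\frac{\text{load}}A\,\mathbb E[\text{number of exits}]=O(\Lambda^{-1}).$$

Third, each path now has at most one tail node per feature. Its fresh coin can be realized as the event $\varsigma z'_j>t'$, which is the routing of Lemma 4. Rules 1–3 ensure that the tree has no redundant splits. By Lemma 4, replacing $z'$ by $z$ changes the risk by $o(1)$. ∎

## C PROOF OF THE SEARCH LEMMA

### C.1 A SHORT STATE FOR EACH NODE

There are $N^{O(1)}$ possible tail tests $a=(j,\varsigma,t,\lambda)$. Let $q_{a,i}$ be the exit probability of test $a$ at data point $i$, and define $\psi_a\in\mathbb R^n$ by $\psi_{a,i}=-\ln(1-q_{a,i})$. Point $i$ reaches a node with probability
$$\pi_i=\Pr\nolimits_i(\text{core intervals})\cdot\prod_{a\text{ exited}}q_{a,i}\cdot e^{-\Psi_i},\qquad \Psi=\sum_{a\text{ continued}}\psi_a. \tag{5}$$

**The first two factors.** A node's *record* lists its nontrivial core intervals and the tests at which it exited. Each entry contributes a factor at most $1-Q(\theta+L)$ to (5). Turn a node into a leaf as soon as its record has more than $2\Lambda/Q(\theta+L)=e^{O(\sigma^2)}$ entries. Such a node is reached with probability at most $N^{-2}$, so the risk changes by at most $1/N$. We consider only trees truncated in this way. The record determines which tests rules 1–3 allow.

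**The last factor.** By (1), for some $\kappa=e^{O(\sqrt\Lambda)}$,
$$\kappa^{-1}\le\psi_{a,i}/\psi_{a,1}\le\kappa,\qquad N^{-13}\le\psi_{a,1}\le1.$$
Put $\xi=\Lambda^{-4}$ and $k=\lceil C\kappa^4\xi^{-2}\Lambda\rceil$ for a large constant $C$. A *sketch* is a vector
$$\frac ck\sum_{l=1}^k\frac{\psi_{a_l}}{\psi_{a_l,1}},$$
where $c\in[N^{-15},N^3]$ is an integer power of $e^{\xi/2}$. There are $N^{O(k)}$ sketches.

Every nonnegative combination $W=\sum_ac_a\psi_a$ with $W_1\in[N^{-14},N^2]$ is within a factor $e^{\pm\xi}$ of some sketch in all coordinates. To see this, sample each $a_l$ with probabilities $c_a\psi_{a,1}/W_1$. Coordinate $i$ of a summand lies in $[0,\kappa]$ and has mean $W_i/W_1\ge1/\kappa$. Hoeffding's inequality and a union bound give a sample whose average has relative error at most $\xi/4$ in every coordinate. Then round $W_1$ to obtain $c$. A suitable sketch can be found by enumeration.

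Maintain $\Psi$ along a path with a binary counter of $\lfloor\log_2s\rfloor+1$ registers. On continuing past test $a$, insert a sketch of $\psi_a$ into register $0$. Whenever a register receives a second sketch, empty it and insert a sketch of their sum into the next register. This is possible because sketches are themselves nonnegative combinations of the $\psi_a$. By induction, register $l$ approximates a sum of $2^l$ test vectors within a factor $e^{\pm(l+1)\xi}$. The sum $\widehat\Psi$ of all registers therefore has coordinatewise relative error $O(\Lambda^{-3})$.

A *state* is a record together with the registers. The number of states is $M=\exp\exp(O(\sigma^2))$. Fix the choice of sketches, so that a state and a test determine the states of both children.

**Rewards.** Let $\widehat\pi_i$ be (5) with $\widehat\Psi$ in place of $\Psi$. If $\Psi_i\le4\Lambda$, then $\widehat\pi_i=(1+O(\Lambda^{-2}))\pi_i$. Otherwise both are at most $N^{-2}$. Give a leaf with value $v$ the reward
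$$\frac1n\sum_i\widehat\pi_i\,\big(1-\ell_i(v)\big),$$
which depends only on its state and value. For every truncated relaxed tree with at most $s$ leaves, the total reward is $1-\text{risk}+o(1)$. In particular, it lies in $[0,2]$.

### C.2 CONTROLLING THE LOAD

It remains to maximize reward subject to the load constraint. We adapt the method of Guo et al. (2022) and give the full argument.

**Tiles.** Label each node with its state and a nonempty interval of integers in $\{1,\dots,s\}$. The root gets the whole interval, and the intervals of two children partition that of their parent. A tree has such a labeling exactly when it has at most $s$ leaves. The nodes whose intervals contain a given integer form a root-to-leaf path.

A *tile* describes one node. It consists of a label together with either a leaf value, or an allowed test and consistent labels for the children. For each $j\le p$ and $l\le s$, give a tile the $(j,l)$-cost $\lambda/B$ if it is a tail node on $j$ whose interval contains $l$, and cost $0$ otherwise. Every tile cost lies in $[0,1]$. The load is at most $B$ exactly when each of these $ps$ total costs is at most $1$.

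**Shallow derivations.** A tree of maximum degree three with at least two nodes has an edge whose removal leaves at most three quarters of the nodes on each side. Repeated cutting reduces our tree to single nodes in $H=O(\Lambda)$ rounds. Each piece has a top node and at most $H$ *holes*, which are its missing children.

The *type* of a piece is $(\alpha;\mathcal H)$, where $\alpha$ is its top label and $\mathcal H$ is the multiset of its hole labels. A type can be expanded into a tile with these labels. It can also be split into two types
$$(\alpha;\mathcal H_1\uplus\{\gamma\}),\quad(\gamma;\mathcal H_2),\qquad\text{where }\mathcal H=\mathcal H_1\uplus\mathcal H_2 .$$
By induction, any complete derivation from the root label with no holes assembles into a labeled relaxed tree. Conversely, every such tree has a derivation with at most $H$ rounds of splitting.

Unfold all these derivations into one rooted choice tree. The children of a type vertex are its possible expansions, and a splitting expansion has its two types as children. A type has $(MN)^{O(H)}$ expansions. The choice tree thus has size $(MN)^{O(H^2)}=\exp\exp(O(\sigma^2))$.

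**The linear program.** Give each vertex $v$ of the choice tree a variable $y_v\ge0$, with value $1$ at the root. The expansions of a type vertex $v$ have values summing to $y_v$. Both children of a splitting expansion have the value of that expansion. For every type vertex $v$ and every $(j,l)$, require
$$\sum_{\text{tiles }e\text{ below }v}\mathrm{cost}_{j,l}(e)\,y_e\le y_v. \tag{6}$$
Maximize $\sum_e\mathrm{reward}(e)\,y_e$. The truncated comparison tree gives a feasible integral solution, so the optimum is at least $1-\rho-o(1)$.

**Rounding.** Starting at the root, choose one expansion of each selected type with probability proportional to its value. Continue independently in both parts of a split. Tile $e$ is selected with probability $y_e$, so the expected reward equals the optimum of the program.

Fix $(j,l)$. Conditional on selecting a type vertex $v$, let $X_v$ be the total cost selected below it, and let $\mu_v=\mathbb EX_v$. By (6), $\mu_v\le1$. Put $a_0=1/(H+1)$ and $a_{d+1}=a_d+a_d^2$. If at most $d$ rounds of splitting remain, we claim that
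$$\mathbb E(1+a_0)^{X_v}\le1+a_d\mu_v .$$
For a tile this follows from convexity. For a split with conditional means $\mu_1,\mu_2\le1$, independence and induction give the bound
$$(1+a_{d-1}\mu_1)(1+a_{d-1}\mu_2)\le1+a_d(\mu_1+\mu_2).$$
Averaging over expansions proves the claim.

Since $1/a_{d+1}\ge1/a_d-1$, we have $a_H\le1$. Markov's inequality and a union bound over the at most $N^2$ costs show that, with probability at least $1-1/N$, every cost is at most $(H+2)\ln(2N^3)=O(\Lambda^2)$.

Assign reward zero to outcomes that violate this bound. This lowers the expected reward by at most $2/N$. A variable in $[0,2]$ is at least its mean minus $1/N$ with probability at least $1/(2N)$. Taking the best valid outcome of $N^2$ roundings proves Lemma 3. ∎

## D PROOF OF THE LOWER BOUND

Let $G=(V,E)$ be a cubic graph on $\nu$ vertices, with minimum vertex cover size $\mathrm{vc}(G)$. For some constant $c_0>0$, approximating $\mathrm{vc}(G)$ within $c_0\nu$ is NP-hard (Alimonti & Kann, 2000). Under rETH there is therefore a constant $\delta>0$ such that this cannot be done in randomized time $\exp(O(\nu^\delta))$.

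**The instance.** Continue to measure coordinates in units of $h$, and put
$$w=\frac{\ln\nu}L,\qquad \tau=5.1w,\qquad \tau_0=3.9w,\qquad g=\nu^4,\qquad k=\Big\lceil\frac{\ln\nu}{Q(\tau-L)}\Big\rceil .$$
Give each vertex $g$ disjoint blocks of $k$ features, so that $p=\nu^5k$. Let $u_a$ equal $L$ on block $a$ and $0$ elsewhere. In the original units these vectors are binary. The data are:

- for each vertex and each of its blocks $a$, $g$ copies of $u_a$ with label $0$;
- for each edge and each choice of blocks $a,b$ at its two endpoints, the point $u_a+u_b$ with label $1$.

Every vertex and every edge contributes $g^2$ points. Set $s=p+1$. Both $\ln s$ and $\ln N$ equal $(1+o(1))\tau^2/2=(13.005+o(1))w^2$. Write $\rho^*=\mathrm{vc}(G)/(|V|+|E|)$.

**Some tree with at most $s$ leaves has risk at most $\rho^*+o(1)$.** Take a minimum cover. Test all features in its blocks in sequence, and output $1$ if any exceeds $\tau$. An edge point is misclassified with probability at most $(1-Q(\tau-L))^k\le1/\nu$. A vertex point outside the cover is misclassified with probability at most
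$$pQ(\tau)\le2\nu^5(\ln\nu)\,e^{-L(\tau-L)}=o(1),$$
by (1). The vertices of the cover contribute at most $\rho^*$.

**Every tree with at most $S=s^{1.1}$ leaves has risk at least $\rho^*-o(1)$.** Use the same noise vector $Z$ for all data points. The key step is the following claim.

*Claim.* Fix an edge and choose blocks $a,b$ at its endpoints uniformly and independently. With probability $1-o(1)$, the point $u_a+u_b+Z$ reaches the same leaf as $u_a+Z$ or as $u_b+Z$.

*Proof.* Fix $a$ and consider the leaf reached by $u_a+Z$. Let $P_j$ be the probability of its $j$th interval and $t_j$ the upper endpoint of that interval. Call a feature $j$ outside block $a$ *pivotal* if $t_j\le\tau_0$ and $Z_j+L>t_j$.

Put $\kappa_0=e^{L(\tau_0+1)}=e^L\nu^{3.9}$. For $t_j\le\tau_0$, (1) gives $Q(t_j-L)\le\kappa_0Q(t_j)\le\kappa_0(1-P_j)$. Conditional on the leaf, $j$ is therefore pivotal with probability at most
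$$\min\Big\{1,\frac{\kappa_0(1-P_j)}{P_j}\Big\}\le2\kappa_0\ln\frac1{P_j}.$$
By the entropy bound (2), the expected number of pivotal features is at most $2\kappa_0\ln S$. Block $b$ is independent of $(a,Z)$, so it contains a pivotal feature with probability at most $2\kappa_0\ln S/g=o(1)$.

Suppose the paths of $u_a+Z$ and $u_a+u_b+Z$ separate. They first do so at a feature $j$ in block $b$ and a threshold $t$ with $Z_j\le t<Z_j+L$. If $t\le\tau_0$, then $j$ is pivotal, because $t_j\le t$. Outside an event of probability $o(1)$, separation therefore means that the leaf of $u_a+u_b+Z$ confines a feature of block $b$ to $(\tau_0,\infty)$. The same holds with $a$ and $b$ exchanged.

If both separations occur, the leaf thus confines two distinct features to $(\tau_0,\infty)$. All such leaves together have probability at most
$$S\,Q(\tau_0-L)^2\le\exp\big((14.31-15.21+o(1))w^2\big)=o(1).$$
This proves the claim. ∎

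Now choose a uniform block $a(v)$ independently for each vertex $v$. Let $C$ be the set of vertices for which the tree labels $u_{a(v)}+Z$ as $1$. Each member of $C$ is a vertex error. By the claim, each edge with no endpoint in $C$ is an edge error, apart from $o(|E|)$ exceptions in expectation. Every set $C$ satisfies
$$|C|+\#\{\text{edges not covered by }C\}\ge\mathrm{vc}(G).$$
Taking expectations gives risk at least $\rho^*-o(1)$.

**Conclusion.** Take $\varepsilon_0=c_0/3$. Since $|V|+|E|=2.5\nu$, the risk of a tree as in Theorem 2 determines $\mathrm{vc}(G)$ within $c_0\nu$ for large $\nu$. Building the instance and evaluating this risk take time $\exp(O(\ln^2\nu))$. Also $\sqrt{\ln N}\le4h\ln\nu$, so the supposed algorithm runs in time $\exp(\nu^{4c})$. Choosing $c=\delta/4$ contradicts rETH. ∎

## E PROOFS FOR PREDICTION AND OTHER KERNELS

**Corollary 1.** Binary trees with at most $s$ leaves have VC dimension $O(s\log(sp))$. The VC inequality controls the expected uniform deviation of their errors on both the clean sample $(X_i,Y_i)$ and the noisy sample $(X_i+hZ_i,Y_i)$. The objective $R(T)$ is the conditional expectation of the noisy empirical error given the data. By Jensen's inequality, its expected uniform deviation obeys the same bound. Theorem 1, with a suitable constant fraction of $\varepsilon$, now gives $T$.

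For fixed $\zeta$, the map $x\mapsto T(x+h\zeta)$ is a tree of the same size. For Gaussian $\zeta$, its clean empirical error has mean $R(T)$. By Markov's inequality, the best of $O(1/\varepsilon)$ draws has clean empirical error at most $R(T)+\varepsilon/4$ with probability at least $0.99$. Uniform convergence on the clean sample gives the guarantee for this tree $T'$. ∎

**Corollary 2.** We use Frank–Wolfe iteration with a small constant step $\gamma$, starting from $F=0$. Let $\mathcal L^*$ be the infimum of $\mathcal L$ over the forests in the statement. Given $F$, apply Theorem 1 with tolerance $\gamma$, leaf values $\pm1$, and
$$\ell_i(v)=\tfrac12+\tfrac14v\,\big(KF(x_i)-y_i\big).$$
These losses are affine in $v$, so allowing all values in $[-1,1]$ would not improve the optimum. For the returned tree $T$, expanding the square and using convexity gives
$$\mathcal L\big((1-\gamma)F+\gamma T\big)-\mathcal L^*\le(1-\gamma)\big(\mathcal L(F)-\mathcal L^*\big)+12\gamma^2.$$
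After $\lceil\gamma^{-1}\ln(1/\gamma)\rceil$ steps, the forest has excess loss at most $13\gamma$. Repeating each call a constant number of times makes all calls succeed with probability at least $0.9$.

Cut the first coordinate into $O_{h,\gamma}(1)$ intervals, each having probability at most $\gamma$ under every $\mathcal N(u,1)$ with $u\in[0,L]$. Below each interval attach an independent random tree from the forest, drawn according to its weights. The result $T$ has $O_{h,\gamma}(s)$ leaves.

For each $x$, the prediction $KT(x)$ has mean $KF(x)$. Its variance is at most the sum of the squared interval probabilities, hence at most $\gamma$. Thus $\mathbb E\mathcal L(T)\le\mathcal L^*+14\gamma$. Take $\gamma=\varepsilon/15$ and keep the best of $O(1/\gamma)$ draws. ∎

**Proposition 1(a).** Work in the original units. Conditional on $x_j+hZ_j>1$, the overshoot is exponential with a law that does not depend on $x_j\in[0,1]$. The same holds below $0$. Draw both overshoots for every feature in advance, and substitute them for the actual ones. This preserves expected risk. For each fixed draw it produces a tree with no more leaves and with all thresholds in $[0,1]$. Hence such trees suffice.

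Round thresholds to multiples of $N^{-3}$, at a cost of $O(N^{-2})$. Each constrained feature contributes a factor at most $1-e^{-1/h}/2$ to the probability of reaching a cell. We may therefore truncate once $O(\log N)$ features are constrained, at a cost of $1/N$. There are $N^{O(\log N)}$ remaining cells. Dynamic programming over a cell and a leaf budget, as in Mehta & Raghavan (2002), finds the best tree. ∎

**Proposition 1(b).** Feige (1998, Section 5) gives set systems on a universe $U$, with all sets of size $|U|/k$, for which it is NP-hard to distinguish two cases. In the first, some $k$ sets partition $U$. In the second, any $k$ sets leave at least a third of $U$ uncovered.

Use one feature per set. Give label $1$ to the incidence vector of each element, and label $0$ to $|U|$ copies of the origin. Put $s=k+1$ and $q=\min\{1,1/(2h)\}$, with $q=1$ when there is no noise.

In the first case, test the $k$ sets of the partition in sequence at threshold $h$. The origin never exceeds a threshold, and each element does so with probability $q$. The risk is $(1-q)/2$.

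In the second case, a tree uses at most $k$ features. Suppose element $e$ belongs to $c_e$ of the corresponding sets. On these features, its kernel and the origin's kernel overlap in mass $(1-q)^{c_e}$, with $0^0=1$. Their error probabilities therefore sum to at least this amount. For every integer $c\ge0$,
$$(1-q)^c\ge(1-q)\big(1-q(c-1)\big)+q^2\,\mathbf 1[c=0].$$
The average of $c_e$ is at most $1$, and at least a third of the $c_e$ are zero. The risk is thus at least $(1-q)/2+q^2/6$. An approximation within $q^2/13$ distinguishes the two cases. ∎
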